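# Exact minimax risk and honest interval length at a latent cutoff across Gaussian noise scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment follows the sign of a latent score on $[-1,1]$. Assignment is recorded, and the score is observed with independent Gaussian error of known standard deviation $\sigma\in[0,1]$. The score density and the conditional means of the binary potential outcomes lie between $1/4$ and $3/4$, and the means lie in a Hölder ball of known exponent $\beta$. For $\beta\le1$, the minimax absolute risk for the cutoff effect and the minimax expected length of honest 90% intervals were known up to constant factors. We determine both up to a factor $1+o(1)$, for every $\beta>0$ and every noise sequence, after passing to a subsequence on which a scalar index converges. When $\sigma=O(n^{-1/(2\beta+1)})$, the constants are values of a white-noise problem. For larger noise, a planar obstacle problem gives the exact resolution, and the constants are values of a noiseless recovery problem. In that range, minimax length is asymptotically between 1.7 and 1.8 times minimax risk. Randomized procedures are allowed throughout. The constants are characterized variationally, not in closed form.

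## 1 Introduction

This paper finds the exact asymptotic precision of estimation and honest inference for a regression discontinuity effect whose running variable is measured with Gaussian error. It sharpens Theorem 2 of the source paper, cited below as [S], which introduced the benchmark studied here. For Hölder exponents $\beta\le1$, that theorem places minimax risk and minimax honest length between two constant multiples of a common rate, uniformly in the sample size $n$ and the known noise scale $\sigma\in[0,1]$.

We keep the experiment, the numerical bounds and both decision criteria of [S]. The latent density remains unknown, and nothing beyond continuity and two-sided bounds is assumed about it. The smoothness exponent is still known, but may now be any positive number.

The main result, Theorem 1, replaces the two-sided comparison by asymptotic equivalence. Write $\nu=2\beta+1$. When $n\sigma^\nu\to\infty$, the resolution is

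$$
h_\mu=\frac{\sigma}{\kappa\big(1/(\sigma\sqrt T)\big)^2\,T^{3/2}},\qquad T=\log(n\sigma^\nu),
$$

where $\kappa$ is one continuous function, defined by an obstacle problem and independent of $\beta$. This formula covers the intermediate regime of [S], its compact-support regime, and the whole crossover between them. The density is resolved at a finer scale $h_f$. Both criteria, divided by $h_\mu^\beta$, converge whenever $h_\mu/h_f$ has a finite or infinite limit. When $n\sigma^\nu$ converges to a finite value, both criteria are asymptotic to constant multiples of $n^{-\beta/\nu}$, and we identify those constants too.

For example, at each fixed $\sigma\in(0,1]$ the minimax risk is asymptotic to

$$
R^{\rm rec}_\beta(1)\left(\frac{\log\log n}{2\log n}\right)^{2\beta},
$$

with a constant that does not involve $\sigma$. A further consequence is the finite-sample rate comparison for every $\beta>0$, uniformly in $n\ge2$ and $\sigma\in[0,1]$.

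The proofs use the obstacle problem in both directions. It supplies a weight for constructing observable kernels near the cutoff. It also bounds every observable kernel, which by duality produces indistinguishable laws.

Section 2 discusses earlier work. Sections 3 and 4 define the model and the limit problems, Section 5 states the results, and Section 6 interprets them. The appendices contain all proofs.

## 2 Related work

### 2.1 Latent cutoffs and noisy regressors

The closest result is Theorem 2 of [S]. The model, the three rate regimes and the inverse-heat correction of endpoint weights come from that paper. Lemma 3 below also borrows the midpoint bound in the proof of its Lemma 6. Identification in this design is due to Pei and Shen [2017].

Fan and Truong [1993] give rates for regression with a fixed error law and a smooth design. Delaigle et al. [2009] correct the entries of a local polynomial moment system without bias, a device used in Lemma 7. Meister [2007] shows that compact support improves density deconvolution. Delaigle [2008] and Durot and Mukherjee [2024] study shrinking noise for other targets. These works do not give exact minimax constants for the present experiment.

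### 2.2 Exact constants and honest inference

Butucea and Tsybakov [2004] obtain sharp constants in density deconvolution when bias dominates, for supersmooth densities on the line and a fixed error law. Bias also dominates in our noisy branch. The link between minimax risk and optimal recovery follows Donoho [1994], and Armstrong and Kolesár [2018] develop it for honest intervals. Our recovery problem is bilinear, because the design is unknown. The direct branch follows the renormalization idea of Low [1992]. Lemma 5 uses the relation between expected length and coverage found by Pratt [1961].

### 2.3 Analytic tools

Combining subharmonic envelopes with the $\bar\partial$ estimate of Hörmander [1990] is standard for weighted Bergman kernels; see Berman [2009]. Batenkov et al. [2018] analyze stable extrapolation of entire functions from noisy data. Entire functions of $\sqrt y$ are the familiar limits of polynomial extremal problems at an endpoint; see Danka and Totik [2015]. The unbiasedness and second-moment identities in Lemma 2 go back to Stefanski [1989] and Bargmann [1961].

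## 3 Model and decision criteria

Fix $\beta>0$ and put

$$
r=\lceil\beta\rceil-1,\qquad \nu=2\beta+1,\qquad h_0=n^{-1/\nu}.
$$

For $v\in C^r$ on an interval, let $[v]_\beta=\sup_{x\ne t}|v^{(r)}(x)-v^{(r)}(t)|/|x-t|^{\beta-r}$. We write $a\sim b$ when $a/b\to1$. Constants $c,C$ never depend on $n$ or $\sigma$.

The operator $\Phi_s$ is convolution with the $N(0,s^2)$ density $\varphi_s$, and $\Phi_0$ is the identity. Functions on a subinterval are extended by zero before convolution.

**Definition 1.** (Latent-law class) The class $\mathcal M_\beta(\sigma)$ consists of the laws $P$ of $(X,Y^0,Y^1,\varepsilon)$ satisfying:

- **(Error.)** $\varepsilon$ is standard normal and independent of $(X,Y^0,Y^1)$.
- **(Density.)** $X$ takes values in $[-1,1]$ and has a continuous density $f$ there, with $1/4\le f\le3/4$.
- **(Means.)** Each $Y^d$ is binary, and $\mu_d(x)=E[Y^d\mid X=x]$ has a version in $C^r[-1,1]$ with $1/4\le\mu_d\le3/4$ and $[\mu_d]_\beta\le2$.

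The data are $n$ independent copies of $(W,D,Y)$, where $W=X+\sigma\varepsilon$, $D=1\{X\ge0\}$ and $Y=Y^D$. The target is $\theta(P)=\mu_1(0)-\mu_0(0)$. Procedures may use $\beta$, $\sigma$ and an independent random seed.

**Definition 2.** (Minimax criteria)

$$
R_\beta(n,\sigma)=\inf_{\hat\theta}\sup_{P\in\mathcal M_\beta(\sigma)}E_P|\hat\theta-\theta(P)|,\qquad
L_\beta(n,\sigma)=\inf_I\sup_{P\in\mathcal M_\beta(\sigma)}E_P\operatorname{length}(I).
$$

Here $I$ ranges over closed intervals in $[-1,1]$ that cover $\theta(P)$ with probability at least $0.9$ for every $P\in\mathcal M_\beta(\sigma)$.

For $\beta\le1$, these are exactly the class and criteria of [S].

## 4 Sharp resolution and limit problems

### 4.1 The resolution

**Definition 3.** (Obstacle problem and resolution) For $a>0$ and $z\in\mathbb C$, let

$$
\psi_a(z)=\tfrac12\{1+\operatorname{dist}(z,[0,a])^2\}.
$$

Call a subharmonic function $v$ on $\mathbb C$ *admissible* for $a$ if $v\le0$ on $[0,a]$ and $v\le\psi_a$ everywhere. Let $U_a$ be the supremum of the admissible functions. For $\sigma,T>0$, define

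$$
\kappa(a)=\lim_{x\downarrow0}\frac{U_a(-x)}{\sqrt x},\qquad
H(\sigma,T)=\frac{\sigma}{\kappa\big(1/(\sigma\sqrt T)\big)^2\,T^{3/2}}.
$$

**Proposition 1.** (The edge coefficient) The limit $\kappa(a)$ exists. It is continuous and nonincreasing in $a$, and $\sqrt a\,\kappa(a)$ is nondecreasing. Moreover,

$$
0.87<\kappa(\infty):=\lim_{a\to\infty}\kappa(a)<1.12,\qquad
\kappa(a)\sim\frac1{\sqrt a\,\log(1/a)}\quad(a\to0).
$$

Consequently $H(\sigma,\cdot)$ is continuous and decreases to zero.

### 4.2 The recovery problem

Let $\mathcal F$ be the set of measurable functions $[0,\infty)\to[1/4,3/4]$. Let $\mathcal H=\{u\in C^r[0,\infty):[u]_\beta\le2\}$. A *profile* is a pair $(F,u)\in\mathcal F^2\times\mathcal H^2$, with components indexed by the arm $d\in\{0,1\}$. Its contrast is $\vartheta(u)=u_1(0)-u_0(0)$. Profiles describe the density and the means after magnification at the cutoff.

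Put $G(z)=|\operatorname{Im}\sqrt z|$. This function is subharmonic and satisfies $G(z)^2\le\operatorname{dist}(z,[0,\infty))$.

**Definition 4.** (Kernels and equivalent profiles) For $0<\rho\le\infty$, let $\mathcal B_\rho$ consist of the entire functions $k$, real on $\mathbb R$, such that for some $0\le\tau<\rho$ and every $m$,

$$
|k(z)|\le C_m(1+|z|)^{-m}e^{\tau G(z)}.
$$

For $\rho\ge1$, two profiles are *$\rho$-equivalent* if, in both arms,

$$
\int_0^\infty k\,(F_d-F'_d)=0\quad(k\in\mathcal B_\rho),\qquad
\int_0^\infty k\,(F_du_d-F'_du'_d)=0\quad(k\in\mathcal B_1).
$$

The class $\mathcal B_\rho$ is closed under multiplication by real polynomials. Integration by parts shows that it contains $\int g(t)\cos(t\sqrt z)\,dt$ for every real $g\in C_c^\infty(-\rho,\rho)$. Take $g$ to be a probability density supported near zero and square the result. This gives $\omega\in\mathcal B_\rho$ with $\omega(0)=1$ and $0\le\omega\le1$ on $[0,\infty)$.

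For a bounded nonempty $S\subset\mathbb R$, let $\operatorname{gap}S$ be the largest length of an open subinterval of $[\inf S,\sup S]$ that misses $S$. Put

$$
\ell_\alpha(S)=(1-\alpha)\operatorname{diam}S-\alpha\operatorname{gap}S.
$$

Both diameter and gap are continuous in Hausdorff distance.

**Definition 5.** (Recovery constants) Let $\mathcal S_\rho$ be the family of sets of contrasts of finitely many mutually $\rho$-equivalent profiles. Define

$$
R^{\rm rec}_\beta(\rho)=\tfrac12\sup_{S\in\mathcal S_\rho}\operatorname{diam}S,\qquad
L^{\rm rec}_\beta(\rho)=\sup_{S\in\mathcal S_\rho}\ell_{0.1}(S).
$$

### 4.3 The white-noise problem

Let $\mathcal H_0$ consist of the bounded, square-integrable members of $\mathcal H$.

**Definition 6.** (White-noise constants) Given $s\ge0$ and $F\in\mathcal F^2$, observe in standard Gaussian white noise on $L^2(\mathbb R)^2$ the signal

$$
g_u=\left(\frac{2\,\Phi_s(F_du_d)}{\sqrt{\Phi_sF_d}}\right)_{d=0,1},\qquad u\in\mathcal H_0^2,
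$$

with $0/0=0$. For a finite parameter set $\Theta\subset\mathcal H_0^2$, consider the minimax absolute risk and the minimax honest 90% length for $\vartheta(u)$, allowing randomization. Their suprema over $F$ and $\Theta$ are $R^{\rm wn}_\beta(s)$ and $L^{\rm wn}_\beta(s)$.

The signal is square integrable, since Cauchy–Schwarz gives

$$
g_{u,d}^2\le4\,\Phi_s(F_du_d^2).\tag{1}
$$

## 5 Exact minimax asymptotics across noise scales

**Theorem 1.** (Exact estimation and interval frontier) Fix $\beta>0$. Let $\sigma=\sigma_n\in[0,1]$, and let $n\to\infty$ through any infinite set of integers.

- **(Direct branch.)** If $\sigma/h_0\to s\in[0,\infty)$, then
$$
R_\beta(n,\sigma)\sim R^{\rm wn}_\beta(s)\,h_0^\beta,\qquad L_\beta(n,\sigma)\sim L^{\rm wn}_\beta(s)\,h_0^\beta.
$$

- **(Noisy branch.)** If $\sigma/h_0\to\infty$, put
$$
h_\mu=H\big(\sigma,\log(n\sigma^\nu)\big),\qquad h_f=H\big(\sigma,\log(n\sigma)\big)\le h_\mu.
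$$
If $(h_\mu/h_f)^{1/2}\to\rho\in[1,\infty]$, then
$$
R_\beta(n,\sigma)\sim R^{\rm rec}_\beta(\rho)\,h_\mu^\beta,\qquad L_\beta(n,\sigma)\sim L^{\rm rec}_\beta(\rho)\,h_\mu^\beta.
$$

- **(Constants.)** All four constants are positive and finite. Also $1.7\le L^{\rm rec}_\beta(\rho)/R^{\rm rec}_\beta(\rho)\le1.8$, and the ratio equals $1.8$ when $\rho=\infty$.

Every noise sequence has a subsequence covered by one of the branches. This yields a uniform rate statement.

**Corollary 1.** (Uniform rate for all smoothness orders) For every $\beta>0$, $n\ge2$ and $\sigma\in[0,1]$, with constants depending only on $\beta$,

$$
R_\beta(n,\sigma)\asymp L_\beta(n,\sigma)\asymp
\begin{cases}
h_0^\beta,&\sigma\le h_0,\\
\sigma^\beta\,T_1^{-3\beta/2},&\sigma>h_0,\ \sigma^2T_1\le1,\\
\{\log(e+\sigma^2T_1)/T_1\}^{2\beta},&\sigma>h_0,\ \sigma^2T_1>1,
\end{cases}
$$

where $T_1=1+\log(n\sigma^\nu)$.

For $\beta\le1$ this recovers the order found in [S]. Along the usual noise paths, no subsequence is needed.

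**Corollary 2.** (Noise paths) For every $\beta>0$, the following hold, as do their analogues for $L_\beta$ and $L^{\rm rec}_\beta$.

- **(Fixed noise.)** For fixed $\sigma\in(0,1]$,
$$
R_\beta(n,\sigma)\sim R^{\rm rec}_\beta(1)\left(\frac{\log\log n}{2\log n}\right)^{2\beta}.
$$

- **(Crossover.)** If $\sigma\sqrt{\log n}\to c\in[0,\infty)$ and $\log(1/\sigma)=o(\log n)$, then, with $1/0=\infty$,
$$
R_\beta(n,\sigma)\sim R^{\rm rec}_\beta(1)\left(\frac{\sigma}{\kappa(1/c)^2(\log n)^{3/2}}\right)^\beta.
$$

- **(Polynomial noise.)** For fixed $0<\gamma<1/\nu$ and $\rho=\{(1-\gamma)/(1-\nu\gamma)\}^{3/4}$,
$$
R_\beta(n,n^{-\gamma})\sim R^{\rm rec}_\beta(\rho)\left(\frac{n^{-\gamma}}{\kappa(\infty)^2\{(1-\nu\gamma)\log n\}^{3/2}}\right)^\beta.
$$

## 6 Interpretation and limitations

### 6.1 Two resolutions

On a window of width $h$, the density can change by a fixed amount, whereas a mean can depart from its Taylor polynomial only by $O(h^\beta)$. Density perturbations are therefore easier to detect. This explains the two logarithms in Theorem 1. The distinction disappears at fixed noise and does not affect rates.

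The resolution $h_\star$ of [S] has the right order but cannot give one exact constant, even among sequences with $\rho=1$. Its branch equations and Corollary 2 give $h_\mu/h_\star\to1/4$ at fixed noise. At $\sigma=1/\log n$ they give $h_\mu/h_\star\to\kappa(\infty)^{-2}>0.79$.

### 6.2 Limitations and future work

We have no closed form for $\kappa$ or for the four constants. The recovery constants are nonincreasing in $\rho$ by definition, but strict monotonicity is not proved. The attaining procedures use known $\beta$ and $\sigma$ and are obtained through compactness. They do not replace the explicit finite-sample interval of [S] for computation.

# Appendices

## A Obstacle estimates and observable kernels

### A.1 Behaviour at the edge

Let $\Gamma$ be the Green function, with pole at infinity, of a real interval of length $b$. Its level set $\{\Gamma=c\}$ is the confocal ellipse with semi-axes $(b/2)\cosh c$ and $(b/2)\sinh c$. Hence, at distance $t$ from the interval,

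$$
\operatorname{arsinh}(2t/b)\le\Gamma\le2\operatorname{arsinh}\sqrt{t/b}.\tag{2}
$$

The second inequality is an equality on the real axis.

**Lemma 1.** (Edge expansion) Let $b=\min\{a,1\}$. The function $U_a$ is admissible and nonnegative, $\kappa(a)$ exists, and for an absolute constant $C$,

$$
|U_a(z)-\kappa(a)G(z)|\le C\kappa(a)G(z)\sqrt{|z|/b}\qquad(|z|\le b/64).
$$

Also $U_a(a-z)=U_a(z)$, and $U_a(x+z/2)\le U_a(z)$ for $0\le x\le a/2$.

*Proof of Lemma 1.*

1. Suppose $z$ is at distance $t\le b/4$ from $[0,a]$. Choose a subinterval of length $b$ containing the nearest point, with Green function $\Gamma$. By (2), $\psi_a\le1$ on $\{\Gamma=1\}$. The maximum principle bounds every admissible function by $\Gamma$ inside that ellipse, so $0\le U_a(z)\le2\sqrt{t/b}$. The upper semicontinuous regularization of $U_a$ is subharmonic. By this bound it is admissible, so it equals $U_a$.

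2. On $|z|<b/16$ we have $U_a<1/2\le\psi_a$. Poisson modification on a small disc in this region that avoids $[0,a]$ therefore preserves admissibility. So $U_a$ is harmonic there off $[0,a]$.

3. Thus $U_a(\zeta^2)$ is nonnegative and harmonic in the upper half-disc of radius $\sqrt b/4$, and vanishes continuously on its diameter. By reflection, it equals $\sum_{j\ge1}c_jt^j\sin j\phi$ at $\zeta=te^{i\phi}$. The formula for sine coefficients and $|\sin j\phi|\le j\sin\phi$ give $|c_j|\le jc_1(4/\sqrt b)^{j-1}$. Hence
$$
|U_a(\zeta^2)-c_1\operatorname{Im}\zeta|\le c_1\operatorname{Im}\zeta\sum_{j\ge2}j^2(4|\zeta|/\sqrt b)^{j-1}.
$$
This proves the expansion, with $\kappa(a)=c_1$.

4. The functions $z\mapsto U_a(a-z)$ and $z\mapsto U_a(x+z/2)$ are admissible, which gives the last assertions. ∎

### A.2 Observable kernels

In Lemmas 2 and 3, $\sigma\in(0,1]$ and $T\to\infty$ vary with $n$. Put

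$$
h=H(\sigma,T),\qquad A=1/h,\qquad s=\sigma/h,\qquad a=1/(\sigma\sqrt T).
$$

Proposition 1, whose proof uses only Lemma 1 and (2), gives $cT^{3/2}\le s\le CT^2$. Define

$$
\psi(z)=\frac T2+\frac{\operatorname{dist}(z,[0,A])^2}{2s^2},\qquad U(z)=T\,U_a\!\left(\frac z{s\sqrt T}\right).
$$

Then $U$ is the largest subharmonic function that is at most $\psi$ everywhere and at most zero on $[0,A]$. Moving $z$ by at most one changes $\psi$ by a factor $1+o(1)$, uniformly in $z$.

Let $N=\{z:\operatorname{dist}(z,[0,A])\le1\}$. We have $s=\kappa(a)^2T^{3/2}$ and $\min\{a,1\}s\sqrt T\ge s$. So Lemma 1 gives, for large $n$,

$$
|U(z)-G(z)|\le CG(z)\sqrt{|z|/s}\quad(|z|\le s/64),\qquad \sup_NU\le\sup_{|z|\le2}U\le2.\tag{3}
$$

We use the following case of Hörmander [1990, Theorem 4.4.2]. If $\phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial v=g$ has a solution with

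$$
\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}.
$$

**Lemma 2.** (Observable approximation) For each $k\in\mathcal B_1$ there are $\delta>0$ and real functions $K_n$ such that

$$
\sup_{0\le y\le A}(1+y)^m|K_n(y)-k(y)|\to0\quad\text{for every }m.
$$

For each fixed integer $j\ge0$ and all large $n$, there is a real function $Q$ with

$$
\Phi_sQ(y)=y^jK_n(y)\quad(0\le y\le A),\qquad \int_0^A\Phi_s(Q^2)\le e^{(1-\delta)T}.
$$

*Proof of Lemma 2.*

1. Let $\tau<1$ be as in Definition 4. Choose $\tau'\in(\tau,1)$ and put $\delta=(1-\tau')/8$. Let $0\le\chi\le1$ be a smooth cutoff with bounded gradient, equal to one on $|z|\le\sqrt s$ and zero on $|z|\ge2\sqrt s$. By (3), $\tau G\le\tau'U$ on its support for large $n$. Hence $|\chi k|\le Ce^{\tau'U}$, and
$$
\int|k\,\bar\partial\chi|^2e^{-2\tau'U}=O(s^{-m})\quad\text{for every }m.
$$

2. Solve $\bar\partial v=k\,\bar\partial\chi$ with weight $\phi=2\tau'U$. Then $E_n=\chi k-v$ is entire. Apply the mean value inequality on unit discs to $E_n$ and to $E_n-k=(\chi-1)k-v$. Since $U$ and $G$ are bounded on $N$,
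$$
|E_n(z)|\le C(1+|z|)^2e^{(\tau'+o(1))\psi(z)},\qquad |E_n(y)-k(y)|\le C_ms^{-m}(1+y)^2
$$
for $z\in\mathbb C$, $0\le y\le A$ and every $m$. Averaging $E_n(z)$ with $\overline{E_n(\bar z)}$ makes it real on $\mathbb R$ and keeps both bounds.

3. Put $K_n(z)=e^{-\delta z^2/s^2}E_n(z)$. The second bound gives the asserted convergence. Also $|e^{-\delta z^2/s^2}|\le e^{-\delta|z|^2/s^2+4\delta\psi(z)}$. Powers of $s$ are $e^{o(T)}$ and $\psi\ge T/2$. So the first bound gives, for large $n$,
$$
|z^jK_n(z)|\le(1+|z|)^{-1}e^{(1-2\delta)\psi(z)}.\tag{4}
$$

4. Write $K(z)=z^jK_n(z)$ and set $Q(w)=E\,K(w+is\varepsilon)$. Fix $y\in[0,A]$ and expand $K(y+s\zeta)=\sum_lc_l\zeta^l$. Since $2\psi(y+s\zeta)\le T+|\zeta|^2$, (4) and Cauchy's estimates give $\sum_l|c_l||\zeta|^l=O(e^{(1-\delta)|\zeta|^2/2})$ for fixed $n$. We may therefore integrate termwise to get $Q(y+st)=\sum_lc_l\mathrm{He}_l(t)$, where $\mathrm{He}_l(t)=E(t+i\varepsilon)^l$ is the Hermite polynomial. Orthogonality gives $\Phi_sQ(y)=K(y)$ and
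$$
\Phi_s(Q^2)(y)=\sum_ll!\,c_l^2=\frac1\pi\int_{\mathbb C}|K(y+s\zeta)|^2e^{-|\zeta|^2}\,d^2\zeta.
$$
Insert (4) and integrate over $y$ first. The result is at most $\delta^{-1}e^{(1-2\delta)T}$, which proves the claim. ∎

## B Tools for the lower bounds

### B.1 Invisible perturbations

Keep the setting of Section A.2 and put $q=\Phi_s1_{[0,A]}$. Say that $g\in L^1(0,\infty)$ *annihilates type $\tau$* if $\int gK=0$ for every entire $K$ with $|K|=O(e^{\tau G})$.

**Lemma 3.** (Small corrections) Let $g$ annihilate type one. Suppose $\limsup\|g_n-g\|_{L^1(0,A)}\le\eta$, and let $F_n:[0,A]\to[1/4,3/4]$ be measurable. There are entire functions $K_n$, real on $\mathbb R$, such that

$$
\limsup_n\ \sup_N|K_n|\le C\eta,\qquad
\limsup_n\ e^T\int\frac{\{\Phi_s[(g_n-F_nK_n)1_{[0,A]}]\}^2}{q}\le C\eta^2,
$$

where $C$ is absolute.

*Proof of Lemma 3.*

1. For real $Q\in L^2(q)$, put $K_Q(z)=\int Q(w)\varphi_s(w-z)\,dw$. Given $z$, let $c$ be the centre of a unit subinterval of $[0,A]$ containing the point nearest to $z$. Jensen's inequality gives $q(w)\ge e^{-1/(24s^2)}\varphi_s(w-c)$. Completing the square gives
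$$
\int\frac{|\varphi_s(w-z)|^2}{\varphi_s(w-c)}\,dw=e^{|z-c|^2/s^2}.
$$
Define
$$
\|Q\|^2=\int_0^AF_nK_Q^2+e^{-T}\int Q^2q.
$$
This is an equivalent Hilbert norm on $L^2(q)$, because $\int_0^AK_Q^2\le\int Q^2q$. The function $K_Q$ is entire. By Cauchy–Schwarz, $|K_Q|\le\|Q\|e^{(1+\delta_n)\psi}$, where $\delta_n\to0$ does not depend on $Q$.

2. For $Q\neq0$, let $M=\max\{\|Q\|,\max_{[0,A]}|K_Q|\}$. The subharmonic function $(1+\delta_n)^{-1}\log(|K_Q|/M)$ is at most $\psi$, and at most zero on $[0,A]$. It is therefore at most $U$. By (3) and Cauchy's estimate, $|K_Q'|\le CM$ on $[0,A]$. If $M>\|Q\|$, then $|K_Q|\ge M/2$ on a subinterval of fixed length, so $M\le C\|Q\|$. In all cases,
$$
|K_Q|\le C\|Q\|e^{(1+\delta_n)U}.\tag{5}
$$

3. Suppose $\|Q_n\|\le1$. By (3), (5) and Montel's theorem, every subsequence of $K_{Q_n}$ has a further subsequence converging locally uniformly to an entire $K$ with $|K|\le Ce^G$. These functions are uniformly bounded on $[0,A]$. Dominated convergence gives $\int_0^AgK_{Q_n}\to0$. Hence the functional $Q\mapsto\int_0^Ag_nK_Q$ has norm at most $C\eta+o(1)$.

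4. Now let $Q_n$ be the Riesz representer of this functional, and put $K_n=K_{Q_n}$. Then (3) and (5) give the first assertion. Testing the representation against compactly supported continuous $Q$ gives
$$
\Phi_s[(g_n-F_nK_n)1_{[0,A]}]=e^{-T}Q_nq.
$$
The second quantity in the lemma is thus $e^{-T}\int Q_n^2q\le\|Q_n\|^2$. ∎

### B.2 Tapers and intervals

Let $\mathcal H(B)$ consist of the $u\in\mathcal H$ with $|u^{(j)}(0)|\le B$ for $j\le r$. Its members satisfy $|u^{(j)}(y)|\le C_B(1+y)^{\beta-j}$ for $j\le r$.

**Lemma 4.** (Logarithmic taper) Let $\omega:[0,\infty)\to[0,1]$ be smooth and rapidly decreasing with all its derivatives, and let $\omega(0)=1$. For $\Lambda\ge2$ put

$$
\omega_\Lambda(y)=\frac1{\log\Lambda}\int_\Lambda^{\Lambda^2}\omega(y/t)\,\frac{dt}t.
$$

Then $[\omega_\Lambda u]_\beta\le[u]_\beta+C_{B,\omega}/\log\Lambda$ for every $u\in\mathcal H(B)$.

*Proof of Lemma 4.* Differentiating under the integral, and substituting $y/t$ when $y\ge1$, gives

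$$
|\omega_\Lambda^{(j)}(y)|\le C(1+y)^{-j}/\log\Lambda\qquad(1\le j\le r+1).
$$

By Leibniz's rule, $(\omega_\Lambda u)^{(r)}=\omega_\Lambda u^{(r)}+e$ with $|e'(y)|\le C(1+y)^{\beta-r-1}/\log\Lambda$. For $x<y$, the increment of $\omega_\Lambda u^{(r)}$ equals

$$
\omega_\Lambda(y)\{u^{(r)}(y)-u^{(r)}(x)\}+u^{(r)}(x)\{\omega_\Lambda(y)-\omega_\Lambda(x)\}.
$$

The first term is at most $[u]_\beta(y-x)^{\beta-r}$ in absolute value. The second term and the increment of $e$ are each bounded by

$$
\frac C{\log\Lambda}\int_x^y(1+t)^{\beta-r-1}\,dt\le\frac{C(y-x)^{\beta-r}}{\log\Lambda}.\qquad∎
$$

**Lemma 5.** (Covering a set without data) Let $0\le\alpha\le1/2$. For bounded nonempty $S$, some random interval within $[\inf S,\sup S]$ covers each point of $S$ with probability at least $1-\alpha$ and has expected length $\ell_\alpha(S)$. For finite $S$, no interval with this coverage has smaller expected length.

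*Proof of Lemma 5.* Remove a largest gap from $[\inf S,\sup S]$, or split it at any point if there is no gap. Report each of the two closed pieces with probability $\alpha$, and the whole interval otherwise. This has the stated coverage and expected length.

Conversely, let $S=\{t_1<\dots<t_m\}$. Let $b_i$ be the probability that the right endpoint is below $t_i$. The $b_i$ are nondecreasing and lie in $[0,\alpha]$. The left endpoint exceeds $t_i$ with probability at most $\alpha-b_i$. So $[t_i,t_{i+1}]$ is covered with probability at least $1-\alpha-(b_{i+1}-b_i)$. Multiply by $t_{i+1}-t_i$ and sum. ∎

### B.3 Indistinguishable laws

We first describe how to turn profiles into laws. Let $h\to0$, $A=1/h$ and $s=\sigma/h$. Suppose $F_d:[0,A]\to[1/4,3/4]$ has integral $A/2$, and $[u_d]_\beta\le2$ on $[0,A]$. Suppose also that $\sup|u_d|$ and the $u_d^{(j)}(0)$, $j\le r$, stay bounded. Set

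$$
f((2d-1)hy)=F_d(y),\qquad \mu_d((2d-1)hy)=\tfrac12+h^\beta u_d(y).
$$

Continue $\mu_d$ across zero by its Taylor polynomial of degree $r$. This keeps the seminorm. Since $\mu_d^{(j)}(0)=O(h^{\beta-j})$ for $1\le j\le r$, the means tend uniformly to $1/2$.

For large $n$, the resulting Bernoulli model satisfies Definition 1, except that $f$ may be discontinuous. Periodic mollification on $[-1,1]$ repairs this. It preserves the bounds and the target, and for fixed $n$ changes the sample law by arbitrarily little in total variation. We use it without further mention.

Write $V=(2D-1)W/h$. On $\{D=d,Y=1\}$ and $\{D=d,Y=0\}$, respectively, $V$ has subdensity

$$
h\,\Phi_s\big[F_d(\tfrac12\pm h^\beta u_d)\big].\tag{6}
$$

**Lemma 6.** (Noisy witnesses) Assume the noisy branch of Theorem 1 with index $\rho$. Let $S\in\mathcal S_\rho$ and $\eta_0>0$. For large $n$, there are finitely many laws in $\mathcal M_\beta(\sigma)$ whose sample laws are pairwise within $\eta_0$ in total variation, and whose values $h_\mu^{-\beta}\theta$ form a set within Hausdorff distance $\eta_0$ of $S$.

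*Proof of Lemma 6.* Take $h=h_\mu$ and $T=\log(n\sigma^\nu)$. Let the equivalent profiles $(F^j,u^j)$, $j=1,\dots,m$, generate $S$. We treat each arm separately and drop $d$.

1. **Dilation and taper.** Fix $\lambda>1$. Replace $F^j(y)$ by $F^j(\lambda^2y)$ and $u^j(y)$ by $\lambda^{-\nu}u^j(\lambda^2y)$. The seminorms are now at most $2/\lambda$, and the contrasts form $\lambda^{-\nu}S$. The two orthogonality relations now hold for $\mathcal B_{\lambda\rho}$ and $\mathcal B_\lambda$.

   Choose $\omega\in\mathcal B_{(\lambda-1)/4}$ as after Definition 4. Cauchy's estimates show that Lemma 4 applies to it, and $\omega_\Lambda$ lies in the same class. Fix $\Lambda$ so large that each $v^j=\omega_\Lambda u^j$ has seminorm strictly below two. These functions are bounded and integrable.

2. **Localizing the densities.** For $0<\delta<1$, put $\tilde\omega(y)=(1-\delta)\omega(\delta y)$ and $\tilde F^j=\frac12+\tilde\omega(F^j-\frac12)$. This function stays at least $\delta/4$ away from both density bounds. Moreover,
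$$
\tilde F^jv^j-\tilde F^1v^1=\tilde\omega\,\omega_\Lambda(F^ju^j-F^1u^1)+\tfrac12(1-\tilde\omega)(v^j-v^1).\tag{7}
$$
The first term annihilates type one, because $\tilde\omega\omega_\Lambda K\in\mathcal B_\lambda$ whenever $K$ is real entire with $|K|=O(e^G)$. Given $\eta>0$, choose $\delta$ so that the second term has $L^1$ norm at most $\eta$.

3. **Correcting the densities.** Suppose $\rho<\infty$ and put $\rho'=(1+\lambda)\rho/2$. In the same way, $\tilde F^j-\tilde F^1$ annihilates type $\rho'$. Since $\rho'>\rho$, for large $n$ there is $T'\ge\log(n\sigma)$ with $H(\sigma,T')=h/\rho'^2$. Apply Lemma 3 at that scale, with zero error and weight $1/2$, and change variables back. As $nh\le e^{T'}$, we obtain functions $b_n^j\to0$ uniformly on $[0,A]$, with $b_n^1=0$, such that
$$
nh\int\{\Phi_s[(\tilde F^j-b_n^j-\tilde F^1)1_{[0,A]}]\}^2/q\to0.\tag{8}
$$
If $\rho=\infty$, the cosine kernels show that the even function $|x|(F^j-F^1)(x^2)$ has zero Fourier transform. Then $F^j=F^1$ almost everywhere, and (8) holds with $b_n^j=0$.

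   On $[0,A]$, put $F_n^j=\tilde F^j-b_n^j+c_n^j$, with the constant chosen to make the integral $A/2$. Then $c_n^1=O(h)$. Since $\int q=A$, Cauchy–Schwarz and (8) give $c_n^j-c_n^1=o(n^{-1/2})$. So $F_n^j\in[1/4,3/4]$ eventually, and
$$
nh\int\{\Phi_s(F_n^j-F_n^1)\}^2/q\to0.
$$

4. **Correcting the means.** By (7), Lemma 3 applies at $T$ to $g_n=F_n^jv^j-F_n^1v^1$, with weight $F_n^j$. Let $K_n^j$ be the correction, with $K_n^1=0$, and put $u_n^j=v^j-K_n^j$. Cauchy's estimates bound $K_n^j$ and its first $r+1$ derivatives by $C\eta$ on $[0,A]$. Hence $[u_n^j]_\beta\le2$ when $\eta$ is small, and $|u_n^j(0)-u^j(0)|\le C\eta$. Since $nh^\nu\le e^T$, for large $n$
$$
nh^\nu\int\{\Phi_s(F_n^ju_n^j-F_n^1u_n^1)\}^2/q\le C\eta^2.
$$

5. **Comparison.** Form the laws associated with $(F_n^j,u_n^j)$. Each subdensity (6) is at least $hq/16$. Steps 3 and 4 bound the one-observation chi-squared divergence from the first law by $C\eta^2/n$. The product formula for this divergence then bounds total variation between sample laws by $C\eta$. Choose $\lambda$ close to one, and then $\eta$ small. ∎

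## C Local moments and the white-noise reduction

### C.1 Moments control Taylor polynomials

Given $h\to0$ and $P\in\mathcal M_\beta(\sigma)$, put $A=1/h$, $s_n=\sigma/h$, and

$$
F_d(y)=f((2d-1)hy),\qquad \bar\mu_d(y)=\mu_d((2d-1)hy)\qquad(0\le y\le A).
$$

Let $p_d$ be the Taylor polynomial of $\bar\mu_d$ at zero, of degree $r$. Its coefficient of $y^j$ is $O(h^j)$ uniformly, because the Taylor polynomial of $\mu_d$ is bounded by three on $[-1,1]$. For pairs of such polynomials, write $\|p\|=\max_{d,j}|p_d^{(j)}(0)|$.

The *profile of $P$ relative to* a polynomial pair $p^\circ$ is $(F,u)$ with $u_d=h^{-\beta}(\bar\mu_d-p_d^\circ)$. Beyond $A$, continue $F_d$ by $1/2$ and $u_d$ by its Taylor polynomial at $A$.

Give $\mathcal F$ the weak-star topology and $\mathcal H(B)$ the topology of locally uniform convergence. Both are compact and metrizable. The map $(F,u)\mapsto\int kFu$ is continuous on their product whenever $(1+y)^\beta k$ is integrable.

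For any $Q$ with $\int_0^A\Phi_{s_n}(Q^2)<\infty$, the averages

$$
\frac1{nh}\sum_i1\{D_i=d\}Q(V_i),\qquad \frac1{nh}\sum_i1\{D_i=d\}Y_iQ(V_i)\tag{9}
$$

have means $\int_0^A(\Phi_{s_n}Q)F_d$ and $\int_0^A(\Phi_{s_n}Q)F_d\bar\mu_d$. Their variances are at most $(nh)^{-1}\int_0^A\Phi_{s_n}(Q^2)$.

For a kernel $K_n$, let $M(P)$ be the *moment vector* with entries

$$
h^{-\beta}\int_0^Ay^jK_nF_d,\qquad h^{-\beta}\int_0^Ay^jK_nF_d\bar\mu_d\qquad(0\le j\le2r,\ d=0,1).
$$

**Lemma 7.** (Moment stability) Let $P,P'$ have Taylor polynomials $p,p'$, and profiles $(F,u),(F',u')$ relative to $p$. Put $\Delta=\|M(P')-M(P)\|$. Then

$$
\left|\int_0^Ay^jK_n(F_d'u_d'-F_du_d)\right|\le C_\beta\Delta\qquad(0\le j\le r).\tag{10}
$$

Suppose further that $k\ge0$ is continuous, rapidly decreasing and not identically zero on $[0,\infty)$, and that $\int_0^A(1+y)^m|K_n-k|\to0$ for all $m$. Then, for large $n$ and all $P,P'$,

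$$
h^{-\beta}\|p'-p\|\le C(1+\Delta).\tag{11}
$$

*Proof of Lemma 7.* The integral in (10) equals

$$
h^{-\beta}\int_0^Ay^jK_n(F_d'\bar\mu_d'-F_d\bar\mu_d)-h^{-\beta}\int_0^Ay^jp_dK_n(F_d'-F_d).
$$

The coefficients of $p_d$ are bounded, so (10) follows.

Put $\pi=h^{-\beta}(p_d'-p_d)$. Taylor's theorem gives $|u_d|\le2y^\beta$ and $|u_d'-\pi|\le2y^\beta$. Hence $\int_0^Ay^jK_nF_d'\pi=O(1+\Delta)$ for $j\le r$. As a quadratic form, the matrix $(\int_0^Ay^{i+j}K_nF_d')_{i,j\le r}$ is at least $\frac14(\int_0^\infty y^{i+j}k)_{i,j\le r}-o(1)$. The latter is uniformly positive definite for large $n$, which gives (11). ∎

### C.2 The local problem in the direct branch

Let $h=h_0$ and $s_n\to s<\infty$. Fix $0<\eta<1/2$, $B\ge1$, a sequence $\delta_n\to0$, and a metric on $\mathcal F^2$ inducing its topology. Put $\lambda=1/(1-\eta)$.

A *centre* consists of some $F^\circ\in\mathcal F^2$ and the Taylor polynomials $p^\circ$ of some law in the class. Write $\theta^\circ=p_1^\circ(0)-p_0^\circ(0)$. Its *neighbourhood* consists of the laws whose profiles relative to $p^\circ$ have $F$ within $\delta_n$ of $F^\circ$ and $u\in\mathcal H(B)^2$.

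**Lemma 8.** (Local reduction) For large $n$ and every centre, there are an estimator and an interval, based on $n'=\lfloor(1-\eta)n\rfloor$ observations and contained in $\theta^\circ+h^\beta[-2B,2B]$, with the following properties on the neighbourhood:

- The risk is at most $h^\beta\{\lambda R_\beta^{\rm wn}(s)+\eta\}$.
- The expected length is at most $h^\beta\{\lambda L_\beta^{\rm wn}(s)+\eta\}$.
- Coverage is at least $0.9-B^{-2}$.

*Proof of Lemma 8.* If the claim failed, it would fail along a sequence of centres with $F^\circ\to F$ and $p_d^\circ(0)\to\pi_d$. We construct the procedures along any such sequence. Fix a small $\zeta>0$.

1. **Finite-dimensional approximation.** Take $\omega(y)=e^{-y}$ in Lemma 4. For large $\Lambda$, the map $u\mapsto v=\omega_\Lambda u/\lambda$ sends $\mathcal H(B)^2$ into $\mathcal H_0^2$. By (1) and $|v_d|\le C_B(1+y)^\beta$, there is $w_0>0$, independent of $\Lambda$, such that every $g_v$ has norm at most $\zeta$ on $(-\infty,-w_0]$. Fix $\Lambda$ so large that also
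$$
c_\Lambda:=e^{w_0/\Lambda+s^2/(2\Lambda^2)}<\lambda.
$$
By (1) and dominated convergence, the signals $g_v$ form a compact subset of $L^2(\mathbb R)^2$. So there are finitely many $Q_{d,j}\in C_c^\infty(-w_0,\infty)$ such that the functions $e_{d,j}=Q_{d,j}\sqrt{\Phi_sF_d}$, placed in arm $d$, are orthonormal and span a space within $2\zeta$ of every $g_v$.

2. **An observable taper.** For $Q\in C_c^\infty(-w_0,\infty)$, put
$$
Q_t(w)=e^{-w/t-s^2/(2t^2)}Q(w+s^2/t),\qquad Q^\sharp=\frac1{\log\Lambda}\int_\Lambda^{\Lambda^2}Q_t\,\frac{dt}t.
$$
Completing the square gives $\Phi_sQ_t(y)=e^{-y/t}\Phi_sQ(y)$. The support condition gives $(Q_t)^2\le c_\Lambda(Q^2)_t$ for $t\ge\Lambda$. With Jensen's inequality, for $y\ge0$,
$$
\Phi_sQ^\sharp=\omega_\Lambda\Phi_sQ,\qquad \Phi_s\{(Q^\sharp)^2\}\le c_\Lambda\Phi_s(Q^2).\tag{12}
$$

3. **Statistics.** Let $\mathcal DQ(w)=wQ(w)-s_n^2Q'(w)$. Gaussian integration by parts gives $\Phi_{s_n}(\mathcal DQ)(y)=y\,\Phi_{s_n}Q(y)$. Define
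$$
Z_{d,j}=\frac{2}{n'h^{\beta+1}}\sum_{i\le n'}1\{D_i=d\}\big\{Y_iQ_{d,j}^\sharp(V_i)-[p_d^\circ(\mathcal D)Q_{d,j}^\sharp](V_i)\big\}.
$$
Consider laws in the neighbourhoods whose profiles $(F_n,u_n)$ converge to $(F,u)$. By (12),
$$
EZ_{d,j}=2\int_0^A(\Phi_{s_n}Q_{d,j}^\sharp)F_{n,d}u_{n,d}\to\lambda\langle e_{d,j},g_v\rangle.
$$
Also $p_d^\circ(\mathcal D)Q^\sharp\to\pi_dQ^\sharp$ uniformly, with fixed compact support, and $\bar\mu_d\to\pi_d$ locally uniformly. Since $nh^\nu=1$, the covariance matrix converges to a block-diagonal matrix $\Sigma$ with entries
$$
4\lambda\pi_d(1-\pi_d)\int_0^\infty\Phi_s(Q_{d,j}^\sharp Q_{d,l}^\sharp)F_d.
$$
This matrix does not depend on $u$. Applying (12) to linear combinations gives $\Sigma\le\lambda c_\Lambda I<\lambda^2I$. The summands are $O(h^\beta)$, so the central limit theorem applies.

4. **Simulation.** Add an independent $N(0,\lambda^2I-\Sigma)$ vector to $Z$ and divide by $\lambda$. Convolution with a nondegenerate Gaussian turns weak convergence into convergence in total variation, by Scheffé's lemma. By compactness of $\mathcal H(B)^2$, the resulting law is within $o(1)$ of $N((\langle e_{d,j},g_v\rangle),I)$, uniformly on the neighbourhood. Complete it with independent white noise on the orthogonal complement. The result is within $2\zeta+o(1)$ in total variation of the observation in Definition 6 at parameter $v$.

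5. **Decisions.** Choose a finite set $\Theta$ of these parameters that approximates each $v$ within $\zeta$, in both $g_v$ and $\vartheta(v)$. Apply to the simulated observation procedures within $\zeta$ of minimax on $\Theta$. Widen the interval by $\zeta$ on each side, multiply both outputs by $\lambda$, and project them onto $[-2B,2B]$. Then multiply by $h^\beta$ and add $\theta^\circ$.

   We have $h^{-\beta}(\theta-\theta^\circ)=\vartheta(u)=\lambda\vartheta(v)$. So the normalized losses exceed $\lambda R_\beta^{\rm wn}(s)$ and $\lambda L_\beta^{\rm wn}(s)$ by at most $CB\zeta+o(1)$. Coverage is at least $0.9-C\zeta-o(1)$. Take $\zeta$ small. ∎

## D Proofs of the main results

*Proof of Proposition 1.*

1. Existence is part of Lemma 1. If $a<a'$, then $U_{a'}$ is admissible for $a$, and $U_a(az/a')$ is admissible for $a'$. Hence $\sqrt{a/a'}\,\kappa(a)\le\kappa(a')\le\kappa(a)$. This gives continuity and both monotonicity statements.

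2. Let $c_0=2\cdot3^{-3/4}=\min_{t>0}(1+t^2)/(2\sqrt t)$, attained at $t_0=3^{-1/2}$. The function $c_0G$ is admissible, so $\kappa(a)\ge c_0>0.87$.

   For $a\ge1$, consider $U_a(\zeta^2)$ on the upper half-disc of radius $\sqrt{t_0}$. It vanishes on the diameter and is at most $(1+t_0^2)/2$ on the arc. The arc has harmonic measure $(4/\pi)\arctan(y/\sqrt{t_0})$ at $iy$. Hence $\kappa(a)\le4c_0/\pi<1.12$.

3. Let $a<1$, and let $\Gamma$ be the Green function of $[0,a]$. By (2), at distance $t$,
$$
\Gamma\le\log(2+4t/a)\le\log(1/a)+3(1+t^2).
$$
So $\Gamma/\{2\log(1/a)+6\}$ is admissible. Conversely, for $\eta>0$ we have $\psi_a\le(1+\eta^2)/2$ on $\{\Gamma=\operatorname{arsinh}(2\eta/a)\}$, and the maximum principle applies inside this ellipse. Since $\Gamma(-x)\sim2\sqrt{x/a}$ as $x\downarrow0$,
$$
\frac1{\log(1/a)+3}\le\sqrt a\,\kappa(a)\le\frac{1+\eta^2}{\operatorname{arsinh}(2\eta/a)}.
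$$
Let $a\to0$ and then $\eta\to0$. ∎

*Proof of Theorem 1.*

1. **Noisy lower bounds.** Let $S\in\mathcal S_\rho$. Take the laws of Lemma 6, with normalized target set $S_n$. The two-point bound for the extreme targets gives
$$
h_\mu^{-\beta}R_\beta(n,\sigma)\ge\tfrac12(1-\eta_0)\operatorname{diam}S_n.
$$
Under any one of these laws, an honest interval covers each of the targets with probability at least $0.9-\eta_0$. Lemma 5 gives $h_\mu^{-\beta}L_\beta(n,\sigma)\ge\ell_{0.1+\eta_0}(S_n)$. Let $n\to\infty$ and $\eta_0\to0$, then take the supremum over $S$.

2. **Observable moments in the noisy branch.** Put $h=h_\mu$ and $T=\log(n\sigma^\nu)$. Choose a sequence $k_i$ dense in $\mathcal B_1$ for the norm $\int_0^\infty(1+y)^\beta|k|$, with $k_1\ge0$ and nonzero. Choose a sequence $k_i'$ dense in $\mathcal B_\rho$ for the $L^1$ norm.

   Apply Lemma 2 to $k_i$. By (9), the associated moment vector has an unbiased estimator whose entries have variance at most
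$$
(nh^\nu)^{-1}e^{(1-\delta)T}=(\sigma/h)^\nu e^{-\delta T}\to0.
$$
Each $k_i'$ lies in some $\mathcal B_{\rho'}$ with $\rho'=1$ or $1<\rho'<\rho$. For large $n$ there is $T'\in[T,\log(n\sigma)]$ with $h':=H(\sigma,T')=h/\rho'^2$. Apply Lemma 2 at $T'$ to $k_i'(\cdot/\rho'^2)$ and rescale. This gives kernels $K_{n,i}'$ with $\int_0^A|K_{n,i}'-k_i'|\to0$. The integrals $\int_0^AK_{n,i}'F_d$ have unbiased estimators with variance at most $C(\sigma/h')e^{-\delta T'}\to0$.

   Let $M_J(P)$ collect all these moment vectors and integrals for $i\le J$. Round its estimator to a grid of mesh $1/n$, obtaining $\hat M$. Put $e_n=\|\hat M-M_J(P)\|$. For fixed $J$, we have $\sup_PE_Pe_n^2\to0$.

3. **Compactness.** Fix $\eta\in(0,0.1)$. We claim there is $J$ with the following property for all large $n$. Whenever a nonempty set of laws $\mathcal C$ has $\operatorname{diam}M_J(\mathcal C)\le1/J$, the set $S=h^{-\beta}\theta(\mathcal C)$ satisfies
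$$
\tfrac12\operatorname{diam}S\le R_\beta^{\rm rec}(\rho)+\eta,\qquad \ell_{0.1}(S)\le L_\beta^{\rm rec}(\rho)+\eta.\tag{13}
$$
Otherwise, choose violating sets $\mathcal C_J$ at sample sizes $n_J\to\infty$. Form the profiles of the laws in $\mathcal C_J$ relative to the Taylor polynomials of one of them. By (11) for $k_1$, they lie in a fixed compact space $\mathcal F^2\times\mathcal H(B)^2$. Along a subsequence, the closures of these profile sets converge in Hausdorff distance to a compact set $\mathcal K$.

   Fix $i$. By (10) and convergence of the kernels, the oscillations of $\int k_iF_du_d$ and $\int k_i'F_d$ over the profile sets tend to zero. Both functionals are therefore constant on $\mathcal K$. By density, all profiles in $\mathcal K$ are $\rho$-equivalent.

   Translates of the violating sets $S$ converge to $\vartheta(\mathcal K)$. That set is a Hausdorff limit of its finite subsets, which belong to $\mathcal S_\rho$. This contradicts the failure of (13).

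4. **Noisy upper bounds.** Let $\hat{\mathcal C}$ contain the laws $P'$ for which $\|M_J(P')-\hat M\|$ is within $1/(4J)$ of its infimum. Estimate $\theta$ by the midpoint of the range of $\theta(\hat{\mathcal C})$. As the interval, use Lemma 5 for $\theta(\hat{\mathcal C})$ with $\alpha=0.1-\eta$. Both are measurable, since $\hat M$ takes countably many values.

   On $\{e_n\le1/(4J)\}$, the true law belongs to $\hat{\mathcal C}$ and (13) applies. Always, (11) places $\theta(\hat{\mathcal C})$ within $Ch^\beta(1+e_n)$ of $\theta(P)$. So the complementary event contributes $o(h^\beta)$ to both expected losses, uniformly in $P$.

   Coverage is at least $(0.9+\eta)(1-o(1))$, which exceeds $0.9$ for large $n$. Changing $\alpha$ adds at most $2\eta\operatorname{diam}S\le C\eta$ to the normalized length. Letting $\eta\to0$ matches Step 1.

5. **Direct lower bounds.** Put $h=h_0$, and fix $F$ and a finite $\Theta$ in Definition 6. Let $F_{n,d}$ equal $F_d$ on $[0,\sqrt A]$. On $(\sqrt A,A]$, let it be the constant that makes its integral $A/2$; this constant tends to $1/2$. Form the laws of Section B.3 for $u\in\Theta\cup\{0\}$.

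   By (6), the one-observation likelihood ratio relative to $u=0$ is $1+\xi_u$, where
$$
\xi_u=2(2Y-1)h^\beta\,\frac{\Phi_{s_n}(F_{n,D}u_D)(V)}{\Phi_{s_n}F_{n,D}(V)}.
$$
Under $u=0$, this variable is centred and uniformly $O(h^\beta)$. Moreover,
$$
nE\xi_u\xi_{u'}=4\sum_d\int\frac{\Phi_{s_n}(F_{n,d}u_d)\,\Phi_{s_n}(F_{n,d}u_d')}{\Phi_{s_n}F_{n,d}}\to\langle g_u,g_{u'}\rangle.
$$
Indeed, the integrands converge locally in measure. They are dominated by $\Phi_{s_n}\{F_{n,d}(u_d^2+u_d'^2)\}$, which converges in $L^1$. A second-order expansion of the logarithm and the central limit theorem now show that the likelihood ratios converge jointly to those of the white-noise experiment.

   We use the asymptotic representation theorem [van der Vaart, 1998, Theorem 9.3]. If experiments converge to a dominated experiment, and statistics converge in law under every parameter, then their limit laws are those of a randomized statistic in the limit experiment.

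   Project normalized estimators and interval endpoints onto the convex hull of $\vartheta(\Theta)$, and pass to a subsequence on which they converge in law. The bounded losses converge. Coverage passes to the limit because it is a closed event. Taking suprema over $F$ and $\Theta$ proves both lower bounds.

6. **A pilot in the direct branch.** Use the $n-n'$ observations left out in Lemma 8. Take a nonzero $Q\ge0$ in $C_c^\infty(0,\infty)$ and put $K_n=\Phi_{s_n}Q$. Lemma 7 applies with $k=\Phi_sQ$. Using $\mathcal D^jQ$ in (9) estimates $M(P)$ with mean squared error at most $C/\eta$. Round this estimate to a grid and choose a law within one of the minimum distance. By (11), its Taylor polynomials $p^\circ$ satisfy
$$
E\xi^2\le C/\eta,\qquad \xi=h^{-\beta}\|p^\circ-p\|.\tag{14}
$$
Gaussian convolution is injective on bounded functions. So countably many functionals $F_d\mapsto\int(\Phi_sQ_i)F_d$, with $Q_i\in C_c^\infty(\mathbb R)$, separate the points of the compact space $\mathcal F$ and metrize it. Since $nh\to\infty$, (9) estimates each of them uniformly consistently. Approximate minimum distance over a countable dense set therefore gives $F^\circ$ within some $\delta_n\to0$ of $F$, with probability tending uniformly to one.

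7. **Direct upper bounds.** Apply Lemma 8 at the pilot centre, which takes countably many values. By (14), the true law lies outside its neighbourhood with probability at most $C/(\eta B^2)+o(1)$. Both normalized losses are always at most $4(B+\xi)$. That event therefore contributes at most $C/(\eta B)+o(1)$ to their expectations.

   For large $n$, coverage is at least $0.9-x$ with $x=C'/(\eta B^2)$. With probability $20x$, report instead the whole interval $\theta^\circ+h^\beta[-2B,2B]$. For large $B$, this interval covers with probability at least $0.95$, so overall coverage is at least $0.9$. The extra normalized length is at most $80Bx$. Let $n\to\infty$, then $B\to\infty$, then $\eta\to0$. This matches Step 5.

8. **Finiteness and positivity.** Step 4 and (11) give $R_\beta,L_\beta=O(h_\mu^\beta)$. Equation (14) and Chebyshev's inequality give $R_\beta,L_\beta=O(h_0^\beta)$. The lower bounds then force the constants to be finite.

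   The white-noise constants are positive by a two-point comparison of $\pm u$, with $\vartheta(u)\ne0$ and $\|g_u\|$ small.

   For the recovery constants, use the Bessel function $J_0$. For $k\in\mathcal B_1$,
$$
\int_0^\infty k(y)J_0(\sqrt y)\,dy=\frac1\pi\iint k(x_1^2+x_2^2)e^{ix_1}\,dx_1\,dx_2=0.
$$
The last equality follows from the Paley–Wiener theorem, since $x_1\mapsto k(x_1^2+x_2^2)$ has exponential type below one. Also $|J_0(\sqrt z)|\le e^{G(z)}$, so every derivative of $J_0(\sqrt y)$ is bounded on $[0,\infty)$. For small $c>0$, the profiles with $F_d=1/2$, $u_0=0$ and $u_1=\pm cJ_0(\sqrt y)$ are equivalent for every $\rho$. Their contrasts differ, so both constants are positive.

9. **The ratio.** The bound $L_\beta^{\rm rec}\le1.8R_\beta^{\rm rec}$ is immediate from Definition 5.

   If two equivalent profiles have contrasts differing by $2x$, then in one arm their values at zero differ by some $x'\ge x$. Use these two one-arm profiles in all four combinations across the arms. This gives $\{-x',0,x'\}\in\mathcal S_\rho$, for which $\ell_{0.1}=1.7x'$. Hence $L_\beta^{\rm rec}\ge1.7R_\beta^{\rm rec}$.

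   When $\rho=\infty$, equivalent profiles share $F$, as shown in the proof of Lemma 6. Equivalence classes are then convex, so gaps can be made arbitrarily small. The ratio is therefore $1.8$. ∎

*Proof of Corollary 1.* By Proposition 1, $\kappa(a)\asymp1$ for $a\ge1$, and $\kappa(a)^{-2}\asymp a\log^2(e+a^{-2})$ for $a\le1$. So the displayed rate is comparable to $h_\mu^\beta$ when $\sigma/h_0\to\infty$. It is comparable to $h_0^\beta$ when $\sigma/h_0$ stays bounded.

If the uniform comparison failed along a sequence with $n\to\infty$, a subsequence would contradict Theorem 1. For bounded $n$, the rate is bounded above and away from zero. The criteria are too: the target lies in $[-1/2,1/2]$, and the constant treated means $1/2\pm1/(100n)$ give two-point lower bounds uniformly in $\sigma$. ∎

*Proof of Corollary 2.* For fixed $\sigma$, Proposition 1 gives $H(\sigma,T)\sim\{\log T/(2T)\}^2$ as $T\to\infty$. In the first two cases, both $\log(n\sigma^\nu)$ and $\log(n\sigma)$ are asymptotic to $\log n$. In the second case, both arguments of $\kappa$ also tend to $1/c$. Hence $\rho=1$ in both cases.

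For $\sigma=n^{-\gamma}$, both arguments of $\kappa$ tend to infinity. The two logarithms equal $(1-\nu\gamma)\log n$ and $(1-\gamma)\log n$. Substitution in Theorem 1 gives all three formulas. ∎

## References

[S] The source paper, on minimax estimation and honest inference for a latent-cutoff treatment effect under Gaussian measurement error. Manuscript; Theorem 2, "Uniform estimation and interval frontier."

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics* 14.

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2018). Stable soft extrapolation of entire functions. arXiv:1806.09749.

Berman, R. J. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana University Mathematics Journal* 58.

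Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

Danka, T. and Totik, V. (2015). Christoffel functions with power type weights. arXiv:1504.03968.

Delaigle, A. (2008). An alternative view of the deconvolution problem. *Statistica Sinica* 18.

Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *Journal of the American Statistical Association* 104.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

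Low, M. G. (1992). Renormalization and white noise approximation for nonparametric functional estimation problems. *Annals of Statistics* 20.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16.

Pei, Z. and Shen, Y. (2017). The devil is in the tails: Regression discontinuity design with measurement error in the assignment variable. *Advances in Econometrics* 38.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
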